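\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Mesh-Independent Acceptance Rates for the\\ Cayley Splitting with Nonlinear Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hamiltonian Monte Carlo on path space with the Cayley splitting and no preconditioning. Bou-Rabee showed that its mean acceptance probability tends to one when the potential is quadratic and the time step is tied to the mesh size by $h=\Delta s^{1/4}$. We remove both restrictions. For every $C^1$ potential that is bounded below and has a polynomially bounded gradient, the rejection probability tends to zero with $h$, uniformly in the mesh. For smoother potentials it is $O(h)$, and this order is attained whenever the potential is not constant. We find the leading constant and the limit law of the energy error. The upper bounds also hold for the total variation error of the unadjusted Langevin scheme started at equilibrium.
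\end{abstract}

\section{Introduction}

This paper concerns time integrators for the stochastic wave equation
\begin{equation}\label{spde}
\partial_t u=p,\qquad
\partial_t p=\partial_s^2u-\nabla G(u+\psi)-\gamma p+\sqrt{2\gamma}\,\partial_tW
\end{equation}
on $[0,\infty)\times[0,S]$, in which
\begin{itemize}
\item $u$ and $p$ take values in $\R^d$, and $u(t,0)=u(t,S)=0$;
\item $G:\R^d\to\R$ is a potential, and $\psi:[0,S]\to\R^d$ is a fixed Lipschitz function that carries the boundary data;
\item $\gamma\ge0$ is the friction, and $\partial_tW$ is spacetime white noise.
\end{itemize}
Under the Gibbs measure of \eqref{spde}, the position has density proportional to $\exp(-\int_0^SG(u+\psi)\,ds)$ with respect to the Brownian bridge, and the momentum is an independent white noise. Hamiltonian Monte Carlo (HMC) samples this measure by integrating \eqref{spde} with $\gamma=0$ and accepting the result with a probability determined by the energy error. Since the energy is almost surely infinite, it is not clear how small the time step $h$ must be on a mesh of size $\Delta s$.

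One way around the difficulty is to precondition the dynamics. This gives mesh-independent acceptance rates for HMC \cite{BPSS,BS} and for the Metropolis-adjusted Langevin algorithm (MALA) \cite{BRSV,Eb}, but the resulting schemes no longer approximate \eqref{spde}. Without preconditioning, Crank--Nicolson proposals remain meaningful on function space \cite{BRSV,CRSW}, but they consist of a single time step. Splittings that solve the linear part exactly are subject to step size restrictions \cite{BR,CSS}.

Bou-Rabee \cite{BR} proposed to advance the linear part of \eqref{spde} by a Cayley transform. He analyzed the resulting splitting for $G(x)=x^2/2$ and proved that, over a fixed duration, the mean acceptance probability tends to one if $h=\Delta s^{1/4}\to0$ \cite[Prop.~3.21]{BR}. This is the scaling familiar from product targets \cite{BPRSS}. Nonlinear forces were tested numerically. The method has since been adopted in path-integral molecular dynamics \cite{KBM,KRBM,CLH}, where the mesh-uniform stability and bias results are again for harmonic potentials. For oscillatory ODEs the same integrator is known as the implicit-explicit method \cite{ZS,SG}, and at bounded energy it conserves energy to second order \cite{MS}. We know of no earlier mesh-uniform bound on its rejection probability over a fixed duration for a nonlinear force.

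\section{Main Results}

Let $n\ge2$ and $\Delta s=S/n$. For functions on the interior grid points write
\[
\int_nf=\Delta s\sum_{i=1}^{n-1}f(i\Delta s),\qquad \langle u,v\rangle=\int_nu\cdot v,\qquad |u|_n^2=\langle u,u\rangle .
\]
Matrices carry the Frobenius norm. Let $L$ be the central difference Laplacian with Dirichlet conditions, and put
\[
H_0=\tfrac12|p|_n^2-\tfrac12\langle u,Lu\rangle,\qquad
\Phi(u)=\int_nG(u+\psi),\qquad g(u)=\nabla G(u+\psi),\qquad H=H_0+\Phi .
\]
Let $\mu_0$ and $\mu$ be the probability measures with densities proportional to $e^{-H_0}$ and $e^{-H}$, and let $\rho$ be the density of $\mu$. The splitting of \cite{BR} is built from
\begin{align*}
\cA&=(I-\tfrac h2A)^{-1}(I+\tfrac h2A),\qquad A(u,p)=(p,Lu),\\
\cB(u,p)&=(u,\,p-\tfrac h2g(u)),\\
\cO(u,p)&=\big(u,\,e^{-\gamma h/2}p+(1-e^{-\gamma h})^{1/2}\xi\big),
\end{align*}
where $\xi$ is a fresh standard Gaussian vector for $\langle\cdot,\cdot\rangle$. The Hamiltonian step is the volume-preserving and reversible map $\Psi=\cB\circ\cA\circ\cB$. The Langevin step is $\cO\circ\Psi\circ\cO$.

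Let $R_\gamma(h,n,m)$ be the total variation distance between $\mu$ and the law reached from $\mu$ after $m$ Langevin steps. HMC with $m$ steps accepts with probability $1\wedge e^{-\Delta_m}$, where $\Delta_m=H\circ\Psi^m-H$. Its mean rejection probability at equilibrium is therefore
\[
1-\E_\mu(1\wedge e^{-\Delta_m})=\tfrac12\int|\rho\circ\Psi^m-\rho|=R_0(h,n,m).
\]

We say that $(G_r)$ holds if $G\in C^r$ is bounded below and its derivatives of order at most $r$ are polynomially bounded. Neither convexity nor a global Lipschitz condition is assumed.

\begin{theorem}[Uniform bounds]\label{thm1}
Let $\gamma\ge0$.
\begin{enumerate}
\item[(i)] Under $(G_1)$, for every $T>0$,
\[
\lim_{h\to0}\ \sup_{n\ge2}\ \sup_{mh\le T}R_\gamma(h,n,m)=0 .
\]
\item[(ii)] Under $(G_8)$ there is $C=C(G,\psi,S,d)$ such that, for all $h>0$, $n\ge2$ and $m\ge1$,
\[
R_\gamma(h,n,m)\le Ch\big(\sqrt T+(1+\gamma)T\big),\qquad T=mh .
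\]
\end{enumerate}
\end{theorem}

One step costs $O(n)$ operations. A trajectory of fixed duration and prescribed mean acceptance probability thus costs $O(n)$, compared with $O(n^{5/4})$ under the scaling of \cite{BR}. For $\gamma>0$ some dependence on $T$ is unavoidable: for harmonic $G$, the invariant law of the scheme becomes singular to $\mu$ as $n\to\infty$ \cite{KRBM}.

To describe the leading term, let $u$ be the continuous mild solution of \eqref{spde} with $\gamma=0$ and Gibbs initial data (see Lemma~\ref{lem:flow}), and set
\[
a(t,s)=\nabla^2G(u(t,s)+\psi(s)).
\]
For matrix-valued $b\in L^2([0,T]\times[0,S])$ and $0\le\nu<\infty$, define
\[
\hat b(\Omega)=\int_0^Te^{-i\Omega t}b(t,\cdot)\,dt,\qquad
\sigma_\nu(b)^2=\frac1{8\pi}\int_0^\infty\big\|\hat b\big(\sqrt{\nu^2+y^2}\big)\big\|_{L^2(0,S)}^2\,dy,
\]
and put $\sigma_\infty=0$. Splitting the integral at $y=\nu$ and using Plancherel's theorem shows that $\sigma_\nu$ is a continuous seminorm on $L^2$, with $\sigma_0(b)^2=\|b\|_{L^2}^2/8$. Let $Z$ be a standard normal variable independent of the initial data.

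\begin{theorem}[Exact asymptotics]\label{thm2}
Assume $(G_8)$. Let $h\to0$, $n\to\infty$, $mh\to T\in(0,\infty)$ and $4\Delta s/h^2\to\nu\in[0,\infty]$. Then the law of $\Delta_m/h$ under $\mu$ converges to that of $\sigma_\nu(a)Z$, and
\[
\frac{R_0(h,n,m)}h\longrightarrow\frac{\E\,\sigma_\nu(a)}{\sqrt{2\pi}} .
\]
The limit is positive if $\nu<\infty$ and $G$ is not constant. In particular, if $\Delta s=o(h^2)$, then
\[
R_0(h,n,m)=\frac h{4\sqrt\pi}\,\E\Big[\Big(\int_0^T\!\!\int_0^S|\nabla^2G(u+\psi)|^2\,ds\,dt\Big)^{1/2}\Big]+o(h).
\]
\end{theorem}

So at fixed duration $\sup_nR_0$ has order exactly $h$ for every nonconstant potential satisfying $(G_8)$, although the integrator has order two on each fixed mesh. The reason is that a mode of frequency about $h^{-2}$ turns by $\pi-O(h)$ per step. A product of two such modes is nearly stationary, and it interacts with the slowly varying Hessian $a$. There are about $h^{-2}$ such modes, and each contributes a centered error of order $h^2$.

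The proof first estimates the energy error along the linear flow $\cA^k$, where Gaussian calculus applies. It then uses that quantity as a first-order correction to the density. This second step uses only volume preservation, so it needs no stability estimate for the nonlinear scheme.

\paragraph{Organization of Paper.}
Theorem~\ref{thm1} is proved in \S\ref{sec:bounds} and Theorem~\ref{thm2} in \S\ref{sec:limit}. In \S\ref{sec:bridges} we apply the results to diffusion bridges and obtain the sharp rate for non-preconditioned MALA.

\section{Mesh-Uniform Bounds for the Cayley Splitting}\label{sec:bounds}

Unless stated otherwise, $h\le1$ and $C$ depends only on $G,\psi,S,d$. We write $\|\cdot\|_2$ for the norm of $L^2(\mu_0)$, and $\|\cdot\|_{L^1}$ for the $L^1$ norm with respect to Lebesgue measure on phase space.

\subsection{Preliminaries}

\paragraph{Spectral coordinates.}
The functions $e_j(s)=\sqrt{2/S}\sin(\pi js/S)$, $1\le j<n$, are orthonormal on the grid, and $-Le_j=\omega_j^2e_j$ with
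\[
\omega_j=\frac2{\Delta s}\sin\frac{\pi j}{2n}\in\Big[\frac{2j}S,\frac{\pi j}S\Big].
\]
We use the coordinates $\zeta_j=\int_npe_j+i\omega_j\int_nue_j\in\mathbb C^d$. Under $\mu_0$ their real and imaginary parts are independent standard normal vectors. The map $\cA$ multiplies $\zeta_j$ by $e^{i\theta_j}$, where $\theta_j=2\arctan(h\omega_j/2)$. We shall often use
\begin{equation}\label{rj}
r_j:=\cos^2(\theta_j/2)\le(1+h^2j^2/S^2)^{-1},\qquad \sum_jr_j\le C/h .
\end{equation}

Write $(q_k,p_k)=\cA^k(u,p)$ for the linear trajectory. Then $q_k=\cU_h(kh)\zeta$, where
\[
\cU_h(t)\zeta=\sum_{j<n}\omega_j^{-1}\operatorname{Im}(e^{it\theta_j/h}\zeta_j)\,e_j .
\]
This formula also extends positions to all of $[0,S]$. Since $\theta_j/h\le\omega_j$ and $\sum_jj^{-2}\min(1,j^2x^2)\le Cx$,
\begin{equation}\label{holder}
\|\cU_h(t)\zeta(s)\|_2\le C,\qquad
\|\cU_h(t)\zeta(s)-\cU_h(t')\zeta(s')\|_2^2\le C(|t-t'|+|s-s'|).
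\end{equation}
Under $(G_1)$, all $\mu_0$-moments of $\Phi$ and $|g|_n$ are thus bounded uniformly in $n$. Jensen's inequality and the lower bound on $G$ then give $d\mu/d\mu_0\le C$.

\paragraph{Gaussian calculus.}
Let $D$ be the gradient in the real coordinates of $\zeta$, and $\delta$ its adjoint in $L^2(\mu_0)$. The Hilbert norms $\|f\|_{r,2}^2=\sum_{i\le r}\|D^if\|_2^2$ are invariant under composition with $\cA$.

An element of the $l$th Wiener chaos has the form $Y=\delta^l(y)$ with $y$ a constant symmetric tensor. Its Wick product with a random variable $b$ is $b\diamond Y=\delta^l(by)$. For linear $Y$ this equals $bY-Db\cdot DY$, and higher products are obtained by iteration. Meyer's inequality \cite[Thm.~2.5.5]{NP} states that $\|\delta^lf\|_{2,2}\le C_l\|f\|_{l+2,2}$, with $C_l$ independent of the dimension. For $Y_i$ in the $l$th chaos it gives
\begin{equation}\label{meyer}
\Big\|\sum_ib_i\diamond Y_i\Big\|_{2,2}^2\le C_l\sum_{i,i'}(b_i,b_{i'})_{l+2,2}\,\E_{\mu_0}(Y_iY_{i'}).
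\end{equation}
In other words, the $b_i$ may be treated as nonrandom vectors in a Hilbert space.

Suppose that $X,Y_1,\dots,Y_l$ are affine in $\zeta$, that $\|X\|_2\le C$, and that $f$ has polynomially bounded derivatives up to order $r$. Then the Leibniz rule and H\"older's inequality give
\begin{equation}\label{leibniz}
\|f(X)Y_1\cdots Y_l\|_{r,2}\le C_{f,l,r}\,\|Y_1\|_2\cdots\|Y_l\|_2 .
\end{equation}

\paragraph{The energy error of one step.}
Define
\[
F_1=\Phi(q_1)-\Phi(q_0)-\tfrac h2\langle p_0,g(q_0)\rangle-\tfrac h2\langle p_1,g(q_1)\rangle,\qquad
F_m=\sum_{k<m}F_1\circ\cA^k .
\]
Since $\cA$ preserves $H_0$,
\begin{equation}\label{onestep}
\cE:=H\circ\cB\circ\cA-H\circ\cB^{-1}=F_1+\tfrac{h^2}8\big(|g(q_1)|_n^2-|g(q_0)|_n^2\big).
\end{equation}
Under $\mu_0$, the vector $\cU_h(t)\zeta$ has the law of $q_0$. Its time derivative is independent of it and has covariance at most the identity. Integrating over $0\le t\le h$ gives
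\begin{equation}\label{crude}
\|\Phi\circ\cA-\Phi\|_2\le h\big\||g|_n\big\|_2,\qquad \|F_1\|_2\le2h\big\||g|_n\big\|_2 .
\end{equation}

For finer estimates we use the variables
\[
\bar q_k=\tfrac12(q_k+q_{k+1}),\qquad v_k=q_{k+1}-q_k=\tfrac h2(p_k+p_{k+1}),\qquad w_k=\tfrac h2(p_k-p_{k+1}).
\]
If $e^{i(k+1/2)\theta_j}\zeta_j=\eta_j+i\xi_j$, their $j$th coefficients are respectively
\[
\omega_j^{-1}\cos(\theta_j/2)\,\xi_j,\qquad h\cos(\theta_j/2)\,\eta_j,\qquad h\sin(\theta_j/2)\,\xi_j .
\]
So under $\mu_0$, $v_k$ is independent of $(\bar q_k,w_k)$, and the covariance operator of $w_k$ is at most $h^2I$. Moreover
\begin{equation}\label{cov}
\E_{\mu_0}\,v_k(s)v_{k'}(s')^{\mathrm T}=\Gamma_{k-k'}(s,s')I,\qquad
\E_{\mu_0}\,w_k(s)\bar q_k(s)^{\mathrm T}=\tfrac12\Gamma_0(s,s)I,
\end{equation}
where $\Gamma_k(s,s')=h^2\sum_jr_j\cos(k\theta_j)e_j(s)e_j(s')$. By \eqref{rj},
\begin{equation}\label{gamma}
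|\Gamma_k|\le Ch,\qquad \int_n\!\int_n\Gamma_k^2\le Ch^3 .
\end{equation}

\subsection{Two Estimates for the Cayley Phases}

For a sequence $b=(b_k)_{0\le k<m}$ of grid functions with values in the symmetric matrices, let
\[
Q(b)=\frac12\sum_{k<m}\langle w_k,b_kv_k\rangle=\frac{h^2}8\sum_{k<m}\big(\langle p_k,b_kp_k\rangle-\langle p_{k+1},b_kp_{k+1}\rangle\big).
\]
Write $\chi^{jl}=\int_n\chi e_je_l$. By Wick's formula, the covariance of $\langle p_k,\chi p_k\rangle$ and $\langle p_{k'},\tilde\chi p_{k'}\rangle$ is $\sum_\pm\sum_{j,l}\operatorname{tr}(\chi^{jl}\tilde\chi^{jl})\cos((k-k')(\theta_j\pm\theta_l))$. For nonrandom $b$ this gives
\begin{equation}\label{var}
\|Q(b)\|_2^2=\frac{h^4}{64}\sum_\pm\sum_{j,l=1}^{n-1}\Big|(e^{i(\theta_j\pm\theta_l)}-1)\sum_{k<m}e^{ik(\theta_j\pm\theta_l)}b_k^{jl}\Big|^2 .
\end{equation}

The first lemma is the key estimate. It shows that the $m$ terms of $Q(b)$, each of size $h^{3/2}$, add up almost as if they were orthogonal.

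\begin{lemma}\label{lem:pairs}
Let $\tau=mh\le1$. Suppose that $b$ is nonrandom and that $\{0,\dots,m-1\}$ is a union of at most $N$ intervals on each of which $k\mapsto b_k$ is constant. Then
\[
\|Q(b)\|_2\le CN^{1/4}h\sqrt\tau\,\max_k|b_k|_n .
\]
The same holds if the entries of $b$ take values in a real Hilbert space.
\end{lemma}

The passage from sums to integrals below follows Gallagher's proof of the large sieve \cite{Ga}.

\begin{proof}
Put $\lambda=h/\Delta s$ and $\vartheta(y)=2\arctan(\lambda\sin y)$, and extend $\theta_j=\vartheta(\pi j/2n)$ to all $j$ modulo $4n$. The coefficients $c_k(\ell)=S^{-1}\int_nb_k\cos(\pi\ell s/S)$ have period $2n$ and satisfy
\[
b_k^{jl}=c_k(j-l)-c_k(j+l),\qquad \sum_{\ell\bmod4n}|c_k(\ell)|^2=\frac2S|b_k|_n^2 .
\]
As $l'$ runs through $l,\,2n-l,\,2n+l,\,-l$, the pair $(\theta_j+\theta_{l'},c_k(j-l'))$ runs through the four combinations of $\theta_j\pm\theta_l$ with $c_k(j\pm l)$. Hence \eqref{var} gives
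\begin{equation}\label{unfold}
\|Q(b)\|_2^2\le\frac{h^4}{32}\sum_{\ell\bmod4n}\Sigma_\ell,\qquad
\Sigma_\ell=\sum_{j\bmod4n}f_\ell(\theta_j+\theta_{j-\ell}),
\end{equation}
where $f_\ell(x)=|(e^{ix}-1)P_\ell(x)|^2$ and $P_\ell(x)=\sum_{k<m}c_k(\ell)e^{ikx}$.

Fix $\ell$ and drop it from the notation. Let $\beta=\pi\ell/4n$ and $\phi(y)=\vartheta(y+\beta)+\vartheta(y-\beta)$. Then $\Sigma$ is the sum of $f\circ\phi$ over $4n$ equally spaced points of $\R/2\pi\mathbb Z$, so
\begin{equation}\label{gallagher}
\Sigma\le\frac{2n}\pi\int_0^{2\pi}f(\phi(y))\,dy+\int_0^{2\pi}|(f\circ\phi)'(y)|\,dy .
\end{equation}
We may assume $\cos\beta\ne0$, since otherwise $\phi=0$. Set $X=\lambda\sin y$, $x_\pm=\lambda\sin(y\pm\beta)$ and $\Lambda=(1+x_+^2)(1+x_-^2)$. The angle $\phi/2$ is the argument of
\[
(1+ix_+)(1+ix_-)=1+\lambda^2\sin^2\beta-X^2+2iX\cos\beta .
\]
It follows that
\begin{equation}\label{phase}
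\sin^2\frac\phi2=\frac{4X^2\cos^2\beta}\Lambda,\qquad
\phi'(y)=\frac{4\lambda\cos y\cos\beta\,(1+\lambda^2\sin^2\beta+X^2)}\Lambda .
\end{equation}
In particular $\phi$ is monotone on each of two half circles. As $|\phi|<2\pi$, every nonnegative $2\pi$-periodic function $\varphi$ satisfies
\begin{equation}\label{mult}
\int_0^{2\pi}\varphi(\phi(y))\,|\phi'(y)|\,dy\le4\int_0^{2\pi}\varphi .
\end{equation}
By \eqref{mult}, Cauchy--Schwarz and Parseval, the last term in \eqref{gallagher} is at most $Cm\sum_k|c_k|^2$.

For the other term, let $0<\eps\le\frac12$ and $J=\{y:|\cos y|<\eps|\cos\beta|\}$. Outside $J$, \eqref{phase} gives $\sin^2(\phi/2)\le|\phi'|/(\lambda\eps)$. Since $n/\lambda=S/h$, \eqref{mult} yields
\[
n\int_{J^c}f\circ\phi\le\frac C{h\eps}\sum_k|c_k|^2 .
\]
On $J$ we have $|x_\pm|\ge\lambda(|\sin y\cos\beta|-|\cos y|)\ge\lambda|\cos\beta|/3$, and hence $|\sin(\phi/2)|\le18/(\lambda|\cos\beta|)$. The measure of $J$ is at most $2\pi\eps|\cos\beta|$. With $c_{-1}=c_m=0$,
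\[
f(x)\le2|\sin(x/2)|\sum_k|c_k|\sum_{k'}|c_{k'}-c_{k'-1}| .
\]
Combining these bounds and using $m\le1/h$,
\[
\Sigma\le\frac Ch\Big(\frac1\eps\sum_k|c_k|^2+\eps\sum_{k,k'}|c_k|\,|c_{k'}-c_{k'-1}|\Big).
\]
At most $N+1$ values of $k'$ contribute. Sum over $\ell$, applying Cauchy--Schwarz for each pair $k,k'$. Then \eqref{unfold} becomes
\[
\|Q(b)\|_2^2\le Ch^3m(\eps^{-1}+\eps N)\max_k|b_k|_n^2 .
\]
Take $\eps=1/(2\sqrt N)$. Every step is valid for Hilbert-valued entries.
\end{proof}

The second lemma is a dispersive estimate, which will dispose of the cubic terms.

\begin{lemma}\label{lem:disp}
For $0<\eps<1$ and $0\le kh\le1$, we have $|\Gamma_k(s,s')|\le h\big(C\eps+C_\eps(1+k)^{-1/2}\big)$.
\end{lemma}

\begin{proof}
By \eqref{gamma} we may take $k\ge1$. It suffices to bound $h\sum_jr_je^{i(k\theta_j+jx)}$ uniformly in $x\in\R$. By \eqref{rj}, the terms with $hj\notin[\eps,1/\eps]$ contribute at most $C\eps$. If any terms remain, then $\Delta s\le Sh/\eps$. Regard $j$ as real, and let $y=\pi j/2n$ and $X=\lambda\sin y\in[hj/S,\pi hj/2S]$. Then
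\[
-\frac{d^2\theta_j}{dj^2}=\frac{\pi^2}{2S^2}\,\frac{X(\Delta s^2+h^2+h^2\cos^2y)}{(1+X^2)^2}.
\]
On the remaining range this lies between $h^2/C_\eps$ and $C_\eps h^2$.

Van der Corput's test \cite[Thm.~5.9]{Ti} states that if $0<\kappa\le|f''|\le c\kappa$ on an interval of length $\ell$, then the sum of $e^{if(j)}$ over its integers is $O_c(\ell\kappa^{1/2}+\kappa^{-1/2}+1)$. Hence all partial sums of $e^{i(k\theta_j+jx)}$ over the remaining range are bounded by
\[
C_\eps\big(\sqrt k+1/(h\sqrt k)\big)\le2C_\eps/(h\sqrt k).
\]
The weights $r_j\in(0,1)$ decrease, so summation by parts completes the proof.
\end{proof}

\subsection{Energy Error along the Linear Flow}

Let $N$ be a power of two. For $0\le k<m$, let $[k]_N$ be the largest number $\lfloor im/N\rfloor$, $0\le i<N$, not exceeding $k$. Thus $0\le k-[k]_N<m/N$. Let $\Pi_N$ be the $N$th Fej\'er mean of the cosine series on $[0,S]$, and put
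\[
a_k^N=\Pi_N\nabla^2G(q_{[k]_N}+\psi).
\]
The next result bounds $F_m$ and reduces it to finitely many quadratic forms.

\begin{prop}\label{prop:free}
Assume $(G_8)$ and $\tau=mh\le1$. Then
\begin{align}
\|F_m\|_{2,2}&\le Ch\sqrt\tau,\label{free1}\\
\|F_m-Q(a^N)\|_2&\le\big(CN^{-1/4}+o(1)\big)h\sqrt\tau,\label{free2}
\end{align}
where $o(1)\to0$ as $h\to0$ with $N$ fixed, uniformly in $n$ and $m$.
\end{prop}

\begin{proof}
\emph{Step 1: expansion.}
Write $x=\bar q_0+\psi$, $v=v_0$ and $w=w_0$. Since $hp_0=v+w$ and $hp_1=v-w$, Taylor expansion about $x$ gives
\[
F_1=\int_n\Big(\tfrac12w\cdot\nabla^2G(x)v-\tfrac1{12}\nabla^3G(x)[v,v,v]+w\cdot\cR_3+\cR_5\Big).
\]
Here $\cR_3$ and $\cR_5$ are integrals over $|t|\le\frac12$, with fixed bounded weights, of $\nabla^4G(x+tv)[v,v,v,\cdot]$ and $\nabla^5G(x+tv)[v,\dots,v]$. By \eqref{leibniz} and \eqref{gamma}, $\|\cR_5\|_{2,2}\le Ch^{5/2}$.

Let $\kappa=\Gamma_0(s,s)\le Ch$. With summation over components understood, \eqref{cov} gives
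\[
w\cdot\cR_3=\cR_3\diamond w+\tfrac\kappa2\operatorname{div}_x\cR_3 .
\]
The last term is $O(h^{5/2})$ in $\|\cdot\|_{2,2}$. Since $w$ has covariance at most $h^2I$, \eqref{meyer} gives
\[
\Big\|\int_n\cR_3\diamond w\Big\|_{2,2}^2\le Ch^2\int_n\|\cR_3\|_{3,2}^2\le Ch^5 .
\]
For the two leading terms, \eqref{cov} gives
\begin{align*}
\tfrac12w\cdot\nabla^2G(x)v&=\tfrac12\nabla^2G(x)\diamond(w\otimes v)+\tfrac\kappa4\nabla\Delta G(x)\cdot v,\\
\tfrac1{12}\nabla^3G(x)[v,v,v]&=\tfrac1{12}\nabla^3G(x)\diamond v^{\diamond3}+\tfrac\kappa4\nabla\Delta G(x)\cdot v,
\end{align*}
where $v^{\diamond3}$ is the tensor of Wick products of three components of $v$. The two correction terms cancel in $F_1$. Summing over the steps,
\begin{equation}\label{decomp}
F_m=Q^\diamond(\bar a)-\mathcal C_m+O(mh^{5/2})\quad\text{in }\|\cdot\|_{2,2},
\end{equation}
where $\bar a_k=\nabla^2G(\bar q_k+\psi)$ and
\[
Q^\diamond(b)=\frac12\sum_{k<m}\int_nb_k\diamond(w_k\otimes v_k),\qquad
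\mathcal C_m=\frac1{12}\sum_{k<m}\int_n\nabla^3G(\bar q_k+\psi)\diamond v_k^{\diamond3}.
\]
The error in \eqref{decomp} is at most $Ch^{3/2}\sqrt\tau$.

\emph{Step 2: the cubic term.}
Its coefficients are bounded in $\|\cdot\|_{5,2}$ by $(G_8)$. By \eqref{meyer}, \eqref{gamma} and Lemma~\ref{lem:disp},
\[
\|\mathcal C_m\|_{2,2}^2\le C\sum_{k,k'<m}\int_n\!\int_n|\Gamma_{k-k'}|^3
\le h^4(C\eps m^2+C_\eps m^{3/2})\le h^2\tau(C\eps+C_\eps\sqrt h).
\]
As $\eps$ is arbitrary, $\|\mathcal C_m\|_{2,2}/(h\sqrt\tau)$ is bounded and tends to zero with $h$, uniformly in $n$ and $m$.

\emph{Step 3: the quadratic term.}
If $b$ is random and constant in $k$ on $N$ intervals, then \eqref{meyer} and the Hilbert-valued form of Lemma~\ref{lem:pairs} give
\begin{equation}\label{randompairs}
\|Q^\diamond(b)\|_{2,2}\le CN^{1/4}h\sqrt\tau\,\max_{k,s}\|b_k(s)\|_{4,2}.
\end{equation}
By \eqref{holder} and \eqref{leibniz}, both $\bar a_k(s)$ and $\nabla^2G(q_k(s)+\psi(s))$ are bounded and $\frac12$-H\"older in $(kh,s)$ for the norm $\|\cdot\|_{4,2}$. They differ by at most $C\sqrt h$ in that norm.

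Let $\bar a_k^N=\bar a_{[k]_N}$, so that $\bar a^N=\bar a$ for $N\ge m$. The difference $\bar a^{2N}-\bar a^N$ is constant on $2N$ intervals and has size at most $CN^{-1/2}$. Summing \eqref{randompairs} over powers of two gives
\[
\|Q^\diamond(\bar a-\bar a^N)\|_{2,2}\le CN^{-1/4}h\sqrt\tau,\qquad \|Q^\diamond(\bar a^1)\|_{2,2}\le Ch\sqrt\tau .
\]
This proves \eqref{free1}. The Fej\'er kernel has moment of order $\frac12$ at most $CN^{-1/2}$. Hence $\|\bar a_k^N(s)-a_k^N(s)\|_{4,2}\le C(N^{-1/2}+\sqrt h)$, and \eqref{randompairs} yields \eqref{free2} with $Q^\diamond(a^N)$ in place of $Q(a^N)$.

\emph{Step 4: removing the Wick product.}
The difference $Q(a^N)-Q^\diamond(a^N)$ is a sum of $O_N(1)$ terms $cY-c\diamond Y$. Here $c$ is a cosine coefficient of an entry of $a^N_k$, and
\[
Y=\tfrac{h^2}8\big(\langle p_k,\chi p_k\rangle-\langle p_{k'},\chi p_{k'}\rangle\big)=\delta^2(y),
\]
with $\chi$ a cosine times a fixed symmetric matrix. Thus $\|y\|_{\mathrm{op}}\le Ch^2$. The definition of $\delta$ gives
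\[
cY-c\diamond Y=2\delta(yDc)+\operatorname{tr}(yD^2c).
\]
The first term has norm at most $2\|y\|_{\mathrm{op}}\|c\|_{2,2}\le Ch^2$. The Hessian $D^2c$ is a weighted integral over $s$ of fourth derivatives of $G$ times rank-one matrices formed from the components of $Dq_k(s)$. By \eqref{holder}, its trace norm is bounded in $L^2(\mu_0)$. So the second term is also $O(h^2)$. Since $\tau\ge h$, we have $h^2\le h^{3/2}\sqrt\tau$, and \eqref{free2} follows.
\end{proof}

\subsection{Passage to the Nonlinear Flow}

Let $\cO$ also denote the action of the friction step on densities, and set $\cT\varrho=\cO((\cO\varrho)\circ\Psi)$. This operator is a linear contraction of $L^1$. The momentum flip preserves $\rho$, commutes with $\cO$, and conjugates $\Psi$ to $\Psi^{-1}$. Therefore
\[
R_\gamma(h,n,m)=\tfrac12\|\cT^m\rho-\rho\|_{L^1},
\]
and $R_\gamma$ is subadditive in $m$.

The following lemma turns bounds along $\cA^k$ into bounds for $\cT^m$.

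\begin{lemma}\label{lem:transfer}
Assume $(G_1)$. Let $f\in C^2$ with $\|f\|_{2,2}<\infty$, and put $f_k=\sum_{l<k}f\circ\cA^l$. Then
\[
\|\cT^m\rho-\rho+\rho f_m\|_{L^1}\le Cm\big(\|\cE-f\|_2+h\|\cE\|_2+h^3\big)+C(1+\gamma)h\sum_{k=1}^m\|f_k\|_{2,2}.
\]
\end{lemma}

\begin{proof}
We use four estimates:
\begin{align}
\|(\rho\varphi)\circ\cB-\rho\varphi\|_{L^1}&\le Ch\|\varphi\|_{1,2},\label{ea}\\
\|(\rho\circ\cA-\rho)\varphi\|_{L^1}&\le Ch\|\varphi\|_2,\label{eb}\\
\|(\rho\circ\cB^{\pm1}-\rho)\varphi\|_{L^1}&\le Ch\|\varphi\|_2+Ch^3\quad\text{if }|\varphi|\le1,\label{ec}\\
\|\cO(\rho\varphi)-\rho\varphi\|_{L^1}&\le C\gamma h\|\varphi\|_{2,2}.\label{ed}
\end{align}
Each rests on Cauchy--Schwarz and $d\mu/d\mu_0\le C$.
\begin{itemize}
\item For \eqref{ea}, differentiate along the volume-preserving maps $(u,p)\mapsto(u,p-tg(u))$. This bounds the left side by $\frac h2\E_\mu|\langle g,p\rangle\varphi-\langle g,\nabla_p\varphi\rangle|$.
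\item For \eqref{eb}, use $|e^{-\Phi\circ\cA}-e^{-\Phi}|\le C|\Phi\circ\cA-\Phi|$ and \eqref{crude}.
\item For \eqref{ec}, note that given $u$ the ratio $\rho\circ\cB^{\pm1}/\rho$ has mean one and variance $e^{h^2|g|_n^2/4}-1$. This handles the set $\{h|g|_n\le1\}$. Its complement has mass at most $Ch^3$ under both densities, since they have the same position marginal.
\item For \eqref{ed}, write $\cO(\rho\varphi)=\rho\,e^{-\gamma h\mathcal N/2}\varphi$, where $-\mathcal N$ is the Ornstein--Uhlenbeck generator in $p$. Then use $\|\mathcal N\varphi\|_2\le\|\varphi\|_{2,2}$.
\end{itemize}
Composition with $\cA$ or $\cB$ is an isometry of $L^1$. Applying \eqref{ea}, \eqref{eb} and \eqref{ea} in turn gives
\begin{equation}\label{ee}
\|(\rho\varphi)\circ\Psi-\rho\,(\varphi\circ\cA)\|_{L^1}\le Ch\|\varphi\|_{1,2}.
\end{equation}

Next, \eqref{onestep} implies the identity
\[
\rho\circ\cB\circ\cA-\rho\circ\cB^{-1}=-\tanh(\cE/2)\,\big(\rho\circ\cB\circ\cA+\rho\circ\cB^{-1}\big).
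\]
By \eqref{ec} and \eqref{eb}, replacing both densities on the right by $\rho$ costs at most $C(h\|\cE\|_2+h^3)$ in $L^1$. Also $|2\tanh(\cE/2)-\cE|\le\cE^2$, and $\|\cE\|_2\le Ch$ by \eqref{crude}. So the right side equals $-\rho f$ up to $C(\|\cE-f\|_2+h\|\cE\|_2+h^3)$. Composing with $\cB$ and using \eqref{ea},
\begin{equation}\label{ef}
\|\rho\circ\Psi-\rho+\rho f\|_{L^1}\le C\big(\|\cE-f\|_2+h\|\cE\|_2+h^3+h\|f\|_{1,2}\big).
\end{equation}

Put $\rho_k=\rho(1-f_k)$. Since $\cT$ and $\cO$ are contractions,
\[
\|\cT^m\rho-\rho_m\|_{L^1}\le\sum_{k<m}\Big(\|\cO\rho_k-\rho_k\|_{L^1}+\|\rho_k\circ\Psi-\rho_{k+1}\|_{L^1}+\|\cO\rho_{k+1}-\rho_{k+1}\|_{L^1}\Big).
\]
The outer terms are bounded by \eqref{ed}, as $\cO\rho=\rho$. The middle term is bounded by \eqref{ef} and \eqref{ee}, because $f_{k+1}=f+f_k\circ\cA$. That relation also gives $\|f\|_{1,2}\le\|f_k\|_{1,2}+\|f_{k+1}\|_{1,2}$, which absorbs the last term of \eqref{ef}.
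\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
(ii) The claim is trivial for $h>1$. Suppose first that $\tau=mh\le1$, and take $f=F_1$ in Lemma~\ref{lem:transfer}. By \eqref{onestep}, \eqref{leibniz} and \eqref{free1}, we have $\|\cE-F_1\|_2\le Ch^{5/2}$ and $\|\cE\|_2\le Ch^{3/2}$. Since $mh^{5/2}\le h\tau^{3/2}$, we obtain
\begin{equation}\label{local}
\|\cT^m\rho-\rho+\rho F_m\|_{L^1}\le C(1+\gamma)h\tau^{3/2}.
\end{equation}
Together with \eqref{free1}, this proves the claim for $T\le1$. For $T>1$, divide the steps into at most $3T$ groups of duration at most one and use subadditivity.

(i) Fix $\eps>0$. Under $\mu_0$ the vectors $u(s)+\psi(s)$ are Gaussian with uniformly bounded mean and covariance. By cutting off and mollifying $G$, we can therefore find $\tilde G\in C_c^\infty$ whose force $\tilde g$ satisfies $\||g-\tilde g|_n\|_2\le\eps$ for all $n$. Let $f$ be the function $F_1$ formed with $\tilde G$.

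Applying \eqref{crude} to $G-\tilde G$ gives $\|\cE-f\|_2\le2\eps h+Ch^2$. Applying \eqref{free1} to $\tilde G$ gives $\|f_k\|_{2,2}\le C_\eps h$ for $kh\le1$. By Lemma~\ref{lem:transfer},
\[
R_\gamma(h,n,m)\le C\eps+C_\eps(1+\gamma)h\qquad(mh\le1).
\]
Use subadditivity, let $h\to0$, and then let $\eps\to0$.
\end{proof}

\section{Asymptotic Law of the Energy Error}\label{sec:limit}

In this section $\gamma=0$ and $(G_8)$ holds. We place all meshes on one probability space. Under $\mathbb P_0$, let $\zeta=(\zeta_j)_{j\ge1}$ have independent standard normal real and imaginary parts. The mesh with $n$ intervals uses the first $n-1$ terms.

\subsection{Convergence of Trajectories}

Define $\cU(t)$ like $\cU_h(t)$, summing over all $j\ge1$ and replacing both $\omega_j$ and $\theta_j/h$ by $\pi j/S$. The continuous version of $\cU(t)\zeta$ is the linear wave whose initial position is a Brownian bridge and whose initial momentum is white noise. The Gibbs measure is
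\[
d\mathbb P\propto\exp\Big(-\int_0^SG(\cU(0)\zeta+\psi)\,ds\Big)\,d\mathbb P_0 .
\]
A mild solution of \eqref{spde} is a continuous function $u$ with
\begin{equation}\label{mild}
u(t)=\cU(t)(\zeta+z(t)),\qquad z(t)_j=-\int_0^te^{-i\pi jt'/S}\int_0^Sg(u(t'))\,e_j\,ds\,dt' .
\end{equation}
The scheme has the same form. Let $u_k$ be the position after $k$ steps of $\Psi$, and let $\mathcal F_nf=(\int_nfe_j)_{j<n}$. Then
\begin{equation}\label{duhamel}
\Psi^k\zeta=\cA^k(\zeta+z_k),\qquad
z_k=-\frac h2\sum_{l<k}\big(\cA^{-l}\mathcal F_ng(u_l)+\cA^{-l-1}\mathcal F_ng(u_{l+1})\big).
\end{equation}

The construction of such Gibbs flows is classical \cite{MV}. We need convergence of the scheme with no relation between $h$ and $n$. The cutoff in the proof is removed by a version of Bourgain's invariant measure argument \cite{Bo}.

\begin{lemma}\label{lem:flow}
Almost surely, \eqref{mild} has a unique global solution. Let $h\to0$ and $n\to\infty$. Then $\mu$, extended by the unused Gaussian coordinates, tends to $\mathbb P$ in total variation. For every $T$, the operators $\cU_h(t):\ell^2\to C[0,S]$ converge in norm to $\cU(t)$ uniformly in $|t|\le T$, and
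\[
\sup_{0\le t\le T}\|\cU_h(t)\zeta-\cU(t)\zeta\|_\infty+\max_{kh\le T}|z_k-z(kh)|_{\ell^2}\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
By dominated convergence,
\[
\sum_j\sup_{|t|\le T}\Big|\mathbf 1_{j<n}\,\omega_j^{-1}e^{it\theta_j/h}-\frac S{\pi j}e^{i\pi jt/S}\Big|^2\to0 .
\]
This gives the operator convergence, and also mean-square convergence of $\cU_h(t)\zeta(s)$ at each point. By \eqref{holder} and Kolmogorov's tightness criterion, $\cU_h\zeta\to\cU\zeta$ uniformly in probability. Hence $d\mu/d\mu_0\to d\mathbb P/d\mathbb P_0$ boundedly in probability, which gives convergence in total variation. Passing to subsequences, we may assume that $\cU_h\zeta$ converges uniformly almost surely.

Replace $\nabla G$ by a bounded Lipschitz vector field that leaves $g(u)$ unchanged when $\|u\|_\infty\le M$. Picard iteration gives a unique solution $u^M$ of the modified equation \eqref{mild}. The maps $\mathcal F_n:C[0,S]\to\ell^2$ are uniformly bounded. They converge strongly to the sine transform, since coordinates and norms converge, and so they converge uniformly on compact sets. Thus $u^M(kh)$ satisfies the modified discrete equation $u_k=\cU_h(kh)(\zeta+z_k)$ up to an error that tends to zero uniformly. The discrete Gronwall inequality gives convergence of $u_k$, and then of $z_k$, for the modified problem.

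To remove the cutoff, return to the original scheme and let $\rho_*=\min_{kh\le T}\rho\circ\Psi^k$. Theorem~\ref{thm1} with $m=1$, and volume preservation, give
\begin{gather*}
\|\rho-\rho_*\|_{L^1}\le\frac Th\|\rho\circ\Psi-\rho\|_{L^1}\le CT\sqrt h,\\
\int\rho_*\max_{kh\le T}|z_k|_{\ell^2}\le h\sum_{kh\le T}\int(\rho\circ\Psi^k)\,|g(u_k)|_n\le C(T+1).
\end{gather*}
So $\max_{kh\le T}\|u_k\|_\infty$ is bounded in probability. When it is at most $M$, the original and modified schemes agree. It follows that $\sup_{t\le T}\|u^M(t)\|_\infty\le M$ with probability tending to one as $M\to\infty$. On that event $u^M$ solves \eqref{mild}. This proves existence and convergence. Uniqueness follows from Gronwall's inequality, since $\nabla G$ is locally Lipschitz.
\end{proof}

\subsection{A Central Limit Theorem for the Fast Modes}

Let $\chi_1,\dots,\chi_I$ be cosine polynomials on $[0,S]$ with values in the symmetric matrices. Let $0\le k_i\le m$ with $k_ih\to t_i$, and set
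\[
b_k^h=\sum_i\mathbf 1_{k<k_i}\,\chi_i,\qquad b(t,s)=\sum_i\mathbf 1_{t<t_i}\,\chi_i(s).
\]
The convergence in the next lemma is stable in the sense of R\'enyi; see \cite{AE}.

\begin{lemma}\label{lem:clt}
In the limit of Theorem~\ref{thm2}, the pair $(\zeta,Q(b^h)/h)$ converges in law under $\mathbb P$ to $(\zeta,\sigma_\nu(b)Z)$. This remains true if the $\chi_i$ have bounded degree and random coefficients that converge in probability, with $b$ defined by the limiting coefficients.
\end{lemma}

\begin{proof}
First let the $\chi_i$ be nonrandom; implied constants may depend on them. Write $\chi_i=\sum_{|\ell|\le\ell_0}\chi_{i,\ell}\cos(\pi\ell s/S)$ with $\chi_{i,-\ell}=\chi_{i,\ell}$. For $\ell_0<l<n-\ell_0$ we have $\chi_i^{jl}=\chi_{i,j-l}$. The other values of $l$ contribute $O(h^4)$ to \eqref{var}, whose summand is now
\[
\Big|\sum_i(e^{ik_i(\theta_j\pm\theta_l)}-1)\chi_i^{jl}\Big|^2 .
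\]
For $|j-l|\le\ell_0$ we have $\theta_j-\theta_l=O(hr_l)$. Replacing $\theta_j$ by $\theta_l$ thus changes the summand by $O(mhr_l)$, and the terms with the minus sign then vanish. By \eqref{rj} and Parseval,
\begin{equation}\label{varlim}
\|Q(b^h)\|_2^2=\frac{h^4}{64S}\sum_{l<n}\Big\|\sum_i(e^{2ik_i\theta_l}-1)\chi_i\Big\|_{L^2(0,S)}^2+O(mh^4).
\end{equation}

We have $e^{2ik\theta_l}=\exp(-4ik\arctan(2/(h\omega_l)))$. The variable $x=\pi h^2l/S$ ranges over an interval that tends to $(0,4\pi/\nu)$, and the summand in \eqref{varlim} is $O(\min(1,x^{-2}))$. For $\nu=\infty$ this gives $\|Q(b^h)\|_2/h\to0$. For $\nu<\infty$,
\[
\frac8{h^2\omega_l}\to\Omega(x)=\frac\nu{\sin(\nu x/8)},
\]
read as $8/x$ if $\nu=0$. Also $\sum_i(e^{-i\Omega t_i}-1)\chi_i=-i\Omega\,\hat b(\Omega)$. Dominated convergence gives
\[
\frac{\|Q(b^h)\|_2^2}{h^2}\to\frac1{64\pi}\int_0^{4\pi/\nu}\Omega(x)^2\,\|\hat b(\Omega(x))\|_{L^2(0,S)}^2\,dx=\sigma_\nu(b)^2 .
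\]
The last equality uses the substitution $y=\sqrt{\Omega^2-\nu^2}$, for which $dy=-\Omega^2dx/8$.

Under $\mathbb P_0$, the variable $Q(b^h)/h$ is a centered Gaussian quadratic form whose matrix has operator norm $O(h)$. After diagonalization, Lyapunov's theorem shows that it converges to $\sigma_\nu(b)Z$. Deleting the rows and columns of the first $J$ modes, and recentering, changes it by $O(h\sqrt J)$ in $L^2$. Therefore, for real $t$,
\[
\E_{\mathbb P_0}\big[f\,e^{itQ(b^h)/h}\big]\to e^{-t^2\sigma_\nu(b)^2/2}\,\E_{\mathbb P_0}f
\]
whenever $f$ is bounded and depends on finitely many modes. By density this holds for all $f\in L^1(\mathbb P_0)$, which proves the first assertion.

Since $Q$ is linear in $b$, the Cram\'er--Wold device shows that any finite family of such forms converges jointly to a Gaussian vector independent of $\zeta$. The convergence is also joint with any measurable function of $\zeta$. Slutsky's lemma now gives the assertion for random coefficients.
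\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

Let $X_h=(1-e^{-\Delta_m})/h$, so that $R_0/h=\frac12\E_\mu|X_h|$. Fix an integer $K\ge2T$ and a power of two $N$. For $0\le i<K$ put $k_i=\lfloor im/K\rfloor$, $m_i=\lfloor(i+1)m/K\rfloor-k_i$ and $f_i=F_{m_i}/h$. Constants may now depend on $T$.

\emph{Step 1: reduction to blocks.}
We have
\[
h\rho X_h=\rho-\rho\circ\Psi^m=\sum_i(\rho-\rho\circ\Psi^{m_i})\circ\Psi^{k_i}.
\]
Since $m_ih\to T/K$, \eqref{local} gives
\begin{equation}\label{blocks}
\limsup\Big\|\rho X_h-\sum_i(\rho f_i)\circ\Psi^{k_i}\Big\|_{L^1}\le CK^{-1/2}.
\end{equation}
Here $\|f_i\|_2\le C$ by \eqref{free1}, and $\|\rho\circ\Psi^{k_i}-\rho\|_{L^1}\to0$ by Theorem~\ref{thm1}. Truncating each $f_i$ at level $M$ in \eqref{blocks} yields
\[
\limsup\E_\mu(|X_h|-KM)^+\le CK^{-1/2}+CK/M .
\]
Choosing first $K$ and then $M$ large shows that $X_h$ is uniformly integrable.

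The law of $\Psi^{k_i}$ under $\mu$ is within $o(1)$ of $\mu$ in total variation, and $\rho\circ\Psi^{k_i}/\rho\to1$ in probability. Let $Q_i$ be the function $Q(a^N)$ of Proposition~\ref{prop:free} for $m_i$ steps. Then \eqref{blocks} and \eqref{free2} give
\begin{equation}\label{approx}
\limsup\E_\mu\Big[1\wedge\Big|X_h-\frac1h\sum_iQ_i\circ\Psi^{k_i}\Big|\Big]\le CK^{-1/2}+CKN^{-1/4}.
\end{equation}
By Lemma~\ref{lem:flow}, we may replace $\mu$ by $\mathbb P$ in statements about convergence in law.

\emph{Step 2: the limit for fixed $K$ and $N$.}
By \eqref{duhamel}, $h^{-1}Q_i\circ\Psi^{k_i}$ is a sum of $O_N(1)$ terms $c\,Y(\zeta+z_{k_i})$, with
\[
Y=\tfrac h8\big(\langle p_k,\chi p_k\rangle-\langle p_{k'},\chi p_{k'}\rangle\big).
\]
Here $k,k'$ are the endpoints of one of the $N$ subintervals of block $i$, and $\chi$ is a cosine times a fixed symmetric matrix. The factor $c$ is the corresponding coefficient of
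\[
\Pi_N\nabla^2G\big(\cU_h(kh)(\zeta+z_{k_i})+\psi\big),
\]
and it converges in probability by Lemma~\ref{lem:flow}.

We claim that the shift $z_{k_i}$ can be dropped from $Y$. In real coordinates $Y(\zeta)=\zeta\cdot y\zeta$, where $\|y\|_{\mathrm{op}}\le Ch$. The Frobenius norm of $y$ is bounded, by Lemma~\ref{lem:pairs}. If $P_J$ projects onto the first $J$ modes, then
\[
|Y(\zeta+z)-Y(\zeta)|\le2|P_Jy\zeta|\,|z|+2|y\zeta|\,|z-P_Jz|+Ch|z|^2 .
\]
We have $\E|P_Jy\zeta|^2\le CJh^2$ and $\E|y\zeta|^2\le C$, and $z_{k_i}$ converges in $\ell^2$ in probability. Letting $h\to0$ and then $J\to\infty$ shows that $Y(\zeta+z_{k_i})-Y(\zeta)\to0$ in probability, as claimed.

Lemma~\ref{lem:clt} now shows that $h^{-1}\sum_iQ_i\circ\Psi^{k_i}$ converges in law to $\sigma_\nu(a^{K,N})Z$, where
\[
a^{K,N}(t)=\Pi_N\nabla^2G\big(\cU(t'')(\zeta+z(t'))+\psi\big).
\]
In this formula $t'$ and $t''$ are obtained by rounding $t$ down to a multiple of $T/K$ and of $T/(KN)$, respectively.

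\emph{Step 3: conclusion.}
Let $K\to\infty$ with $N\ge K^8$. The right side of \eqref{approx} tends to zero. By continuity of $\cU\zeta$ and $z$, and by Fej\'er's theorem, $a^{K,N}\to a$ uniformly almost surely. Hence $X_h$ converges in law to $\sigma_\nu(a)Z$, and so does $\Delta_m/h=-h^{-1}\log(1-hX_h)$. Uniform integrability gives
\[
R_0/h\to\tfrac12\,\E|Z|\;\E\,\sigma_\nu(a)=\E\,\sigma_\nu(a)/\sqrt{2\pi}.
\]

Finally, a nonconstant function that is bounded below is not affine, so $\nabla^2G\ne0$ on some open set. The vector $u(0,S/2)$ has a positive density, so the continuous function $a$ is nonzero with positive probability. On that event $\hat a$ is a nonzero entire function and cannot vanish on $(\nu,\infty)$. Thus $\sigma_\nu(a)>0$ there for every finite $\nu$. \qed

\section{Application to Diffusion Bridges}\label{sec:bridges}

Consider the diffusion $d\mathsf X=-\nabla V(\mathsf X)\,ds+d\mathsf W$ on $[0,S]$, conditioned on both endpoints, and let $\psi$ be the affine path joining them. The law of $\mathsf X-\psi$ is the position marginal of our Gibbs measure with
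\[
G=\tfrac12|\nabla V|^2-\tfrac12\Delta V;
\]
see \cite[\S4.1]{BR}. Other noise levels reduce to this one by rescaling $u$, $p$ and $\psi$, which commutes with the integrator.

Suppose that $G$ is bounded below. Then Theorem~\ref{thm1}(i) applies if $V\in C^3$ has polynomially bounded derivatives up to order three. All our results apply if this holds up to order ten. The double well $V(x)=(x^2-1)^2$ is an example.

HMC with a single Cayley step is the non-preconditioned Crank--Nicolson MALA of \cite{BRSV} with step size $h^2/2$ \cite[Prop.~4.1]{BR}. By Theorem~\ref{thm1}, the rejection probability of that algorithm is at most a constant times the $3/4$ power of its step size, on every mesh. The last result shows that this exponent is sharp, as is the term $h\sqrt T$ in Theorem~\ref{thm1}.

\begin{prop}
Assume $(G_8)$ and fix $m$. If $h\to0$ and $\Delta s/h\to0$, then
\[
\frac{R_0(h,n,m)}{h^{3/2}}\longrightarrow\frac{\sqrt m}{4\sqrt\pi}\,\E\,\|a(0,\cdot)\|_{L^2(0,S)} .
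\]
\end{prop}

\begin{proof}
By \eqref{local}, $R_0=\frac12\E_\mu|F_m|+O(h^{5/2})$. By \eqref{free1}, $F_m/h^{3/2}$ is bounded in $L^2$, so it suffices to find its limit law. By \eqref{free2}, it is within $C\sqrt m\,N^{-1/4}+o(1)$ of $Q(a^N)/h^{3/2}$.

For each $k<m$, the coefficients of $a_k^N$ converge in probability to those of $\Pi_Na(0,\cdot)$. They multiply quadratic forms of size $O(h^{3/2})$, by Lemma~\ref{lem:pairs}. We may therefore replace every $a_k^N$ by $\Pi_Na(0,\cdot)$.

For a nonrandom cosine polynomial $\chi$, viewed as a sequence constant in $k$, \eqref{varlim} reads
\[
\|Q(\chi)\|_2^2=\frac{h^4}{16S}\|\chi\|_{L^2}^2\sum_{l<n}\sin^2(m\theta_l)+O(h^4).
\]
Since $hn\to\infty$, dominated convergence and Fej\'er's integral give
\[
h\sum_{l<n}\sin^2(m\theta_l)\to\frac{2S}\pi\int_0^\infty\sin^2(2m\arctan x)\,dx
=\frac{2S}\pi\int_0^{\pi/2}\frac{\sin^2(2my)}{\sin^2y}\,dy=2Sm .
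\]
So $Q(\chi)/h^{3/2}$ has limiting variance $m\|\chi\|_{L^2}^2/8$, and its matrix has operator norm $O(\sqrt h)$. The last two paragraphs of the proof of Lemma~\ref{lem:clt} apply with this normalization. Letting $N\to\infty$, we find that $F_m/h^{3/2}$ converges in law to $\sqrt{m/8}\,\|a(0,\cdot)\|_{L^2}\,Z$, which gives the claim.
\end{proof}

\section{Conclusion}

The time step of Cayley-based HMC can be chosen independently of the mesh, including for nonconvex potentials of polynomial growth. For smooth potentials the mesh-uniform rejection probability has order exactly $h$ over a fixed duration and $h^{3/2}$ over one step. On fine meshes the constant is given by the $L^2$ norm of the Hessian of the potential along the nonlinear wave. The first-order term disappears precisely when $\Delta s/h^2\to\infty$.

These results are averages at equilibrium. They do not bound the mixing time of the chain or its acceptance probability from an arbitrary starting point. We have not tried to minimize the number of derivatives in $(G_8)$.

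\end{document}
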